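# Sharp Error Floors for FrFNO: The Mittag–Leffler Base Field Raises the Convergence Order of a Neural Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fractional Fourier Neural Operator (FrFNO) of Pang gives a spectral network the Mittag–Leffler response of a frozen-coefficient equation as an extra input. For the space–time fractional Burgers equation, its known error bound contains a spectral tail $K^{-\gamma}$ and a propagator error that does not vanish. The known advantage over a Fourier neural operator (FNO) is a constant factor in the tail, under weak perturbation.

We prove that, for Caputo order below one, the advantage is a power of the mode number $K$, and we determine the power. For $H^\gamma$ data, diffusion $(-\Delta)^s$ with $s>1/2$, and networks of polylogarithmic width and depth, the optimal convergence order is $\gamma+2s$ for the FNO and $\gamma+4s-1$ for FrFNO. No smallness is required of the data, the horizon, the advection or the diffusivity contrast. The upper bound has explicit approximation, aliasing and sampling terms, and no propagator error. The matching lower bounds hold in expectation and cover the full nonlinear networks, including their pointwise paths.

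## 1 Introduction

Transport with trapping and long jumps is commonly modelled by a Caputo derivative in time and a fractional Laplacian in space [19]. We consider

$$
{}^{C}D_t^\alpha u=-\nu(x)(-\Delta)^s u-\beta u\,\partial_1u,\qquad u(0)=u_0,\qquad x\in\mathbb T^d,\quad 0<t\le T. \tag{1}
$$

For $\alpha<1$, such equations smooth by only a finite number of derivatives [20, 24]. Fine scales of $u_0$ survive to time $T$, which is a difficulty for any surrogate that truncates the spectrum.

The FNO [16] is such a surrogate. Its upper error bounds usually come from emulating a spectral solver [11, 2] or a Picard iteration [7, 23]. Chandramoorthy, Sanz-Alonso and Waniorek [2] obtain polynomial sample complexity for dissipative equations of first order in time whose linear part is a Fourier multiplier. Lower bounds are known for general classes of operators [12, 14] and for a linear Fourier layer [22]. A nonlinear FNO is harder to bound from below on a given equation, because its activations create modes beyond the cutoff. With unrestricted width, even one retained mode gives universality [13]. Mehouachi and Jabari [17] study fractional derivatives as input features and compare two upper bounds.

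The closest work is that of Pang [18], who introduced FrFNO. Theorem 4.1 of that paper bounds the expected error by

$$
\varepsilon_{\rm prop}+CK^{-\gamma}+\varepsilon_{\rm approx}+\varepsilon_{\rm gen}+\varepsilon_{\rm alias}.
$$

Here $\varepsilon_{\rm prop}$ measures the distance from (1) to the frozen linear equation, and it does not decrease as the network grows. The comparison with the FNO states that a ratio of two spectral tails is at most a constant, which is below one for weak perturbations. The retained band and the pointwise path are assessed numerically.

We show that the pointwise path determines the order. It can multiply the high modes of the base field by $c/\nu(x)$, where $c$ is the frozen diffusivity. This product reproduces the leading high-frequency part of the solution. An FNO of similar size cannot form it.

The paper makes three contributions, collected in Theorem 4.1.

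1. **A convergent end-to-end bound.** We remove $\varepsilon_{\rm prop}$ and the smallness assumptions, raise the exponent $\gamma$, and quantify the remaining terms. No input channel or layer type is added to FrFNO.
2. **Separation of the full errors.** For one fixed input law, the ratio of the FrFNO floor to the FNO floor tends to zero as a power of $K$, however the FNO is trained.
3. **Sharpness.** Both orders are optimal. No finite collection of additional even Fourier multipliers of $u_0$ improves the FrFNO order.

For example, take $d=2$, $\alpha<1$, $s=3/4$, $\beta>0$, $\gamma=3/2$ and $\nu\in W^{2,\infty}$. The tail exponent in [18] is $3/2$ for both networks. The optimal orders are $3$ for the FNO and $7/2$ for FrFNO.

## 2 Problem formulation and spectral setting

### 2.1 The space–time fractional equation

As in the analysis of [18], the domain is the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We normalize its measure, write $\|\cdot\|_r$ for the $H^r$ norm, and set $\Lambda=(-\Delta)^{1/2}$. Define

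$$
\delta_*=\begin{cases}2s-1,&\beta>0,\\ \min(1,2s),&\beta=0.\end{cases}
$$

Fix $T>0$ and $0<\nu_{\min}<\nu_{\max}\le R$. We assume:

- **(H1)** $\nu_{\min}\le\nu\le\nu_{\max}$ and $\|\nu\|_{\gamma+\delta}\le R$, where $0\le\delta<\delta_*$.
- **(H2)** $\alpha,s\in(0,1]$ and $\beta\ge0$, with $s>1/2$ if $\beta>0$.
- **(H3)** $\|u_0\|_\gamma\le R$, where $\gamma\ge2s$ and $\gamma>d/2$.

Let $\mathcal D$ be the set of these pairs $(u_0,\nu)$. The assumption $\nu\in W^{2,\infty}$ of [18] gives the regularity in (H1) whenever $\gamma+\delta\le2$.

Let $I^\alpha$ be convolution in time with $t^{\alpha-1}/\Gamma(\alpha)$. A solution of (1) is a function $u\in C([0,T];H^\gamma)$ satisfying

$$
u=u_0+I^\alpha(-Au+\mathcal N(u)),\qquad A=\nu\Lambda^{2s},\qquad \mathcal N(u)=-\tfrac\beta2\partial_1(u^2).
$$

By Proposition A.2, it exists, is unique, and is bounded by $M:=\sup_{\mathcal D}\|u_0\|_{L^\infty}$.

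### 2.2 The linear propagator and the grid

For a fixed $c>0$, the frozen propagator is the Fourier multiplier $b(D)$ with symbol

$$
b(k)=E_\alpha(-cT^\alpha|k|^{2s}).
$$

Let $V_K$ consist of the trigonometric polynomials with modes $|k|_\infty\le K$. Let $P_K$ be the $L^2$ projection onto $V_K$, and put $Q_K=1-P_K$. We write $\mathcal I_N$ for interpolation into $V_N$ on the uniform grid of $(2N+1)^d$ points. The value $N=\infty$ means evaluation on the whole torus, with $\mathcal I_\infty=1$.

## 3 The FrFNO method and the matched FNO

Fix real even symbols $b_1,\dots,b_q$ bounded by one. The first is the tabulated propagator:

$$
u_{\rm base}=b_1(D)\mathcal I_Nu_0,\qquad \varepsilon_{\rm tab}=\sup_k|b_1(k)-b(k)|.
$$

The others may be the neighbor-order propagators of [18]. Let $\chi$ be a fixed finite list of bounded Borel functions of $x$, such as coordinate features. On the grid, the network is

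$$
\begin{aligned}
v_0&=(\chi,\nu,u_0,b_1(D)\mathcal I_Nu_0,\dots,b_q(D)\mathcal I_Nu_0),\\
v_l&=\phi\big(W_lv_{l-1}+\Theta_l(D)P_K\mathcal I_Nv_{l-1}\big),\qquad 1\le l\le L,\\
\Psi_\theta^N(u_0,\nu)&=\mathcal I_N\operatorname{clip}\big(u_{\rm base}+W_{L+1}v_L\big).
\end{aligned}\tag{2}
$$

The hidden fields have $w$ channels. Each $W_l$ is a pointwise affine map, and $\Theta_l$ is a matrix symbol with $\Theta_l(-k)=\overline{\Theta_l(k)}$. The activation $\phi$ is ReLU or LeakyReLU. The map $\operatorname{clip}$ truncates to $[-M,M]$ and serves only to bound the loss. All entries of the parameter $\theta=(W_l,\Theta_l)_l$ have modulus at most $B$, and $B,K\ge2$.

Lifting and projection perceptrons are layers with $\Theta_l=0$. The orders $(\alpha,s)$ are fixed, so the conditioning on them in [18] is absorbed into the weights. The **matched FNO** is (2) with $q=0$ and without $u_{\rm base}$.

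Given $n_{\rm tr}$ independent samples from a law on $\mathcal D$, let $\hat\theta$ be a measurable minimizer of the sample mean of $\|\mathcal I_Nu(T)-\Psi_\theta^N\|_0^2$. This is the mean-square error on the grid.

## 4 Error analysis

Positive constants $C,c'$ may depend on the quantities fixed in Section 2 and on $q,\chi,\phi$. They do not depend on the input, on $(w,L,K,B)$, or on $N$ and $n_{\rm tr}$.

### 4.1 Three structural results

*(i) A pointwise product supplies the high modes.* Proposition A.3 gives

$$
\Big\|Q_K\Big[u(T)-\frac c\nu\,Q_{K/2}b(D)u_0\Big]\Big\|_0\le CK^{-\gamma-2s-\delta}. \tag{3}
$$

The residual $u(T)-b(D)u_0$ need not be smoother than $u(T)$, as observed in [18]. Its roughest part, however, is available to the pointwise path.

*(ii) A small network computes the retained band.* The Galerkin solution weighted by $1/\nu$ approximates $P_Ku(T)$ with the accuracy in (3) (Proposition A.4). Its history can be stored in $O(\log^2K)$ channels. A single contraction, made of products and spectral layers, computes that history (Proposition A.5).

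*(iii) The spectral path carries limited information.* Up to a negligible error, the output at $x$ depends on the input channels at $x$ and on a global message of about

$$
\mathfrak m=wL^2K^d\log(BwLK) \tag{4}
$$

bits. At frequencies well above $\mathfrak m^{1/d}$, such a message cannot replace a missing local feature (Lemmas A.6 and A.7). The FNO lacks $\Lambda^{-2s}u_0$. FrFNO lacks the next term of the solution, whose symbol is odd.

### 4.2 End-to-end bound and the comparison with an FNO

**Theorem 4.1 (Sharp end-to-end error).** *Assume (H1)–(H3).*

**(a) Upper bound.** *There is a constant $C_0$ with the following property. For every $K\ge2$, the FrFNO class with*

$$
w=L=\lceil C_0\log^2K\rceil,\qquad B=K^{C_0} \tag{5}
$$

*contains a parameter $\theta$ such that, simultaneously for all $2K\le N\le\infty$,*

$$
\sup_{\mathcal D}\|u(T)-\Psi^N_\theta\|_0\le C\mathcal E,\qquad
\mathcal E=K^{-\gamma-2s-\delta}+N^{-\gamma}\log K+\varepsilon_{\rm tab}K^{-\gamma}. \tag{6}
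$$

*For every law on $\mathcal D$, the network trained and tested at resolution $N$ satisfies*

$$
\mathbb E\|u(T)-\Psi^N_{\hat\theta}\|_0\le C\mathcal E+C\Big(\frac{K^d}{n_{\rm tr}}\Big)^{1/2}\log^5(Kn_{\rm tr}). \tag{7}
$$

*Both statements hold for the FNO with $\mathcal E=K^{-\gamma-2s}+N^{-\gamma}\log K$.*

**(b) Lower bounds.** *Let $\alpha<1$. There is a law $\mathbb P$ on $\mathcal D$, independent of $(w,L,K,B)$, such that every FNO of any size satisfies*

$$
\mathbb E_{\mathbb P}\|u(T)-\Psi^\infty_\theta\|_0\ge c'\,\mathfrak m^{-(\gamma+2s)/d}(\log\mathfrak m)^{-2}. \tag{8}
$$

*If $s\ge1/2$, every FrFNO of any size satisfies*

$$
\mathbb E_{\mathbb P}\|u(T)-\Psi^\infty_\theta\|_0\ge c'\,\mathfrak m^{-(\gamma+2s+\delta_*)/d}(\log\mathfrak m)^{-2}. \tag{9}
$$

**(c) Comparison.** *Let $\alpha<1$, and use the law $\mathbb P$, the sizes (5) and $N=\infty$. Suppose that $\varepsilon_{\rm tab}\le K^{-2s-\delta}$ and $n_{\rm tr}\ge K^{2(\gamma+2s+\delta)+d+1}$. Then the expected errors of the trained FrFNO and of the best matched FNO satisfy*

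$$
\frac{\varepsilon_\infty^{\rm FrFNO}}{\varepsilon_\infty^{\rm FNO}}\le CK^{-\delta}(\log K)^C. \tag{10}
$$

In particular, let $\alpha<1$ and $s\ge1/2$, and let $\nu$ be bounded in $H^{\gamma+\delta_*}$. Among networks with $wL\log B=K^{o(1)}$, the supremum of attainable convergence orders is:

| Equation | FNO | FrFNO |
|---|---|---|
| Burgers, $\beta>0$ | $\gamma+2s$ | $\gamma+4s-1$ |
| Diffusion, $\beta=0$ | $\gamma+2s$ | $\gamma+2s+1$ |

### 4.3 Scope

The power $N^{-\gamma}$ in (6) is unavoidable. For small $\epsilon$, the data $\pm\epsilon N^{-\gamma}(1-\cos((2N+1)x_1))$ satisfy (H3) and vanish on the grid. When $\nu$ is constant, the two solutions keep the means $\pm\epsilon N^{-\gamma}$.

The separation uses the memory. At $\alpha=1$, the coefficient $e_1$ in Proposition A.3 vanishes, and the FNO also attains (6).

We require $\gamma>d/2$ even when $\beta=0$, so that grid values are defined. In [18] this is assumed only for the nonlinear equation.

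## 5 Concluding remarks

The Mittag–Leffler base field improves the convergence order, and it does so for large data and any fixed contrast. The improvement stops at the first term with an odd symbol, which no radial propagator supplies.

The result has several limits.

- It concerns fixed orders on the torus and a global minimizer of the training loss.
- One weight vector satisfies (6) at all resolutions, but (7) is proved only at the training resolution.
- The law $\mathbb P$ is built to test the whole Sobolev class. It is not the band-limited law used in the experiments of [18].
- For $\beta=0$ and $s<1/2$, we prove the separation (10) but do not claim that the FrFNO order is optimal.

## Appendix A. Complete statements and proofs

Put

$$
\sigma=2s,\qquad \mu=\gamma+\delta,\qquad \rho=\mu+\sigma,\qquad a=1/\nu,\qquad (f,g)_a=\int af\bar g .
$$

Fix $\delta'\in(\delta,\delta_*)$ and set

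$$
\vartheta=\alpha\Big(1-\frac{\delta'-\delta}{\sigma}\Big)\in(0,1),\qquad
\kappa=\alpha\Big(1-\frac{1+\delta'}\sigma\Big).
$$

If $\beta>0$, then $\kappa>0$ and $\gamma\ge\sigma>1+\delta'$. If $\beta=0$, all terms involving $\mathcal N$ or $\kappa$ are omitted. The symbol $*$ denotes time convolution, and $\|\cdot\|_{r\to r'}$ is the operator norm from $H^r$ to $H^{r'}$.

### A.1 Spectral facts

We use four standard facts.

**(F1)** Let $m>d/2$. Then $\|fg\|_r\le C\|f\|_m\|g\|_r$ for $|r|\le m$. If also $m\ge1$, then $\|fg\|_{-1}\le C\|f\|_0\|g\|_{m-1}$. The Moser estimates give $\|f^2\|_r\le C\|f\|_{L^\infty}\|f\|_r$ for $r\ge0$, and $\|a\|_\mu\le C$.

**(F2)** For $m>d/2$ and $0\le r\le m$, we have $\|f-\mathcal I_Nf\|_r\le CN^{r-m}\|f\|_m$. Also, $\|\mathcal I_Nf\|_0$ is the root mean square of $f$ on the grid.

**(F3)** Let $\eta\in[0,1)$ and $\kappa>0$. If $y\ge0$ is integrable and $y\le Ft^{-\eta}+Ct^{\kappa-1}*y$ on $(0,T]$, then $y\le C'Ft^{-\eta}$ [10, §7.1].

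**(F4)** For $|\arg z|\le\pi/4$, both $E_\alpha(-z)$ and $E_{\alpha,\alpha}(-z)$ are $O((1+|z|)^{-1})$. As $z\to\infty$ in this sector,

$$
E_\alpha(-T^\alpha z)=e_1z^{-1}+e_2z^{-2}+O(|z|^{-3}),\qquad
e_j=\frac{(-1)^{j-1}T^{-j\alpha}}{\Gamma(1-j\alpha)}.
$$

See [19, Theorems 1.4 and 1.6]. In particular, $e_1>0$ when $\alpha<1$.

Let $\Pi_K$ be the $(\cdot,\cdot)_a$-orthogonal projection onto $V_K$, and let $A_K=\Pi_KA|_{V_K}$. We allow $K=\infty$, with $\Pi_\infty=1$ and $A_\infty=A$ on the domain $H^\sigma$. Each $A_K$ is nonnegative and self-adjoint for $(\cdot,\cdot)_a$. Define

$$
S_K(t)=E_\alpha(-t^\alpha A_K)\Pi_K,\qquad
G_K(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha A_K)\Pi_K,
$$

and write $S,G$ when $K=\infty$.

**Lemma A.1 (Uniform smoothing).** *Uniformly in $K\le\infty$,*

$$
\|(1+A_K)^{r/\sigma}v\|_0\asymp\|v\|_r\qquad(v\in V_K,\ -\mu\le r\le\rho),
$$

*where $V_\infty$ is read as $H^r$. If $-\mu\le r\le r'\le\rho$ and $\eta=(r'-r)/\sigma\le1$, then*

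$$
\begin{gathered}
\|S_K(t)\|_{r\to r'}\le Ct^{-\alpha\eta},\qquad
\|G_K(t)\|_{r\to r'}\le Ct^{\alpha(1-\eta)-1},\\
\|(\zeta+A_K)^{-1}\Pi_K\|_{r\to r'}\le C|\zeta|^{\eta-1},
\end{gathered}\tag{11}
$$

*for $0<t\le T$, $|\zeta|\ge T^{-\alpha}$ and $|\arg\zeta|\le3\pi/4$. The first two bounds persist if $A_K$ is replaced by $\omega A_K$ with $\omega\in\mathbb C$, $|\omega-1|\le1/2$.*

*Proof.* For finite $K$ and $r\ge0$, the inverse inequality gives

$$
\|\Pi_Kf\|_r\le\|P_Kf\|_r+CK^r\|Q_Kf\|_0\le C\|f\|_r.
$$

The unweighted adjoint of $\Pi_K$ is $a\Pi_K\nu$. By (F1) and duality, $\Pi_K$ is also uniformly bounded on $H^r$ for $-\mu\le r<0$.

For $v\in V_K$ we have $A_Kv=\Pi_K(\nu\Lambda^\sigma v)$ and $\Lambda^\sigma v=P_K(aA_Kv)$. Hence

$$
\|v\|_{r+\sigma}\asymp\|v\|_r+\|A_Kv\|_r\qquad(|r|\le\mu).
$$

The norms $|v|_r=\|(1+A_K)^{r/\sigma}v\|_{L^2(a\,dx)}$ satisfy the same relation. The two families are therefore equivalent at $r=0$ and $r=\sigma$. Interpolation gives equivalence on $[0,\sigma]$, and steps of length $\sigma$ extend it to $[0,\rho]$.

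For $0\le r\le\mu$, duality gives $|v|_{-r}\asymp\|P_K(av)\|_{-r}$. This is equivalent to $\|v\|_{-r}$, because $v=\Pi_K(\nu P_K(av))$. The operator bounds now follow from the spectral theorem and (F4). ∎

### A.2 Global solutions

**Proposition A.2.** *Equation (1) has a unique solution on $[0,T]$. It satisfies $\min u_0\le u\le\max u_0$ and*

$$
\sup_t\|u(t)\|_\gamma\le C,\qquad
\|u(t)\|_{\rho-\delta'}\le Ct^{-\vartheta},\qquad
\|u(T)-S(T)u_0\|_\rho\le C. \tag{12}
$$

*In particular, $\|u(T)\|_{\gamma+\sigma}\le C$.*

*Proof.* Expansion in eigenfunctions of $A$ shows that (1) is equivalent to $u=Su_0+G*\mathcal N(u)$. By (11) and (F1), the contraction principle gives a unique local solution in $H^\gamma$. It continues as long as its $H^\gamma$ norm stays bounded.

For the maximum principle we use Yosida kernels, following Zacher [26]. Put $g=-Au+\mathcal N(u)$, which is continuous with values in $L^2$. Define

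$$
v=(u-\max u_0)_+,\qquad y(t)=\tfrac12(v,v)_a,\qquad
h_j(t)=jt^{\alpha-1}E_{\alpha,\alpha}(-jt^\alpha).
$$

The $h_j$ are probability densities on $(0,\infty)$ and form an approximate identity. Their Laplace transforms are $j/(z^\alpha+j)$, so $j(1-h_j*)I^\alpha=h_j*$. Thus

$$
u-\big[(1-h_j*1)u_0+h_j*u\big]=j^{-1}h_j*g.
$$

The bracket is a convex combination of values of $u$. Convexity of $z\mapsto\frac12(z-\max u_0)_+^2$ gives

$$
j(y-h_j*y)\le(v,h_j*g)_a.
$$

Apply $I^\alpha$ and let $j\to\infty$. This yields $y\le I^\alpha(v,g)_a$.

The form of $\Lambda^\sigma$ is a Dirichlet form, so $\int v\Lambda^\sigma u\ge\|\Lambda^sv\|_0^2$. If $\beta>0$, then (F1) and $s>1/2$ give

$$
\beta\Big|\int auv\,\partial_1u\Big|
=\beta\Big|\int auv\,\partial_1v\Big|
\le C_u\|v\|_{1/2}^2
\le\|\Lambda^sv\|_0^2+C_u'\|v\|_0^2.
$$

The constants are finite on compact intervals of existence. Hence $y\le C_u''I^\alpha y$, and $y=0$ by (F3). The sign of $\beta$ was not used, so the same argument applies to $-u$.

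It follows that $\|\mathcal N(u)\|_{r-1}\le C\|u\|_r$ for $r\ge0$. Taking $r=\gamma$ and using (F3) proves the first bound in (12), and hence global existence.

Suppose now that $\|u(t)\|_r\le Ct^{-\vartheta}$ for some $\gamma\le r\le\rho-\delta'$. By (11),

$$
\|(G*\mathcal N(u))(t)\|_{r+\delta'}\le Ct^{\kappa-1}*t^{-\vartheta}\le Ct^{-\vartheta},
\qquad
\|S(t)u_0\|_{\rho-\delta'}\le Ct^{-\vartheta}.
$$

We may therefore replace $r$ by $\min(r+\delta',\rho-\delta')$. Starting from $r=\gamma$, finitely many steps give the second bound in (12). The last display with $r=\rho-\delta'$ gives the third. ∎

### A.3 The modes beyond the cutoff

**Proposition A.3.** *We have $\|\Lambda^\sigma u(T)-e_1au_0\|_\mu\le C$, and (3) holds.*

*Proof.* By (F4), the function $\varphi(z)=zE_\alpha(-T^\alpha z)-e_1$ is $O((1+z)^{-1})$ on $[0,\infty)$. Since $\delta\le\sigma$, Lemma A.1 gives $\|\varphi(A)u_0\|_\mu\le C$. The first claim follows from (12) and the identity

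$$
\Lambda^\sigma S(T)u_0=e_1au_0+a\varphi(A)u_0.
$$

Using this claim and (F4), we obtain in $L^2$

$$
\begin{aligned}
Q_Ku(T)&=e_1Q_K\Lambda^{-\sigma}(au_0)+O(K^{-\rho}),\\
cQ_{K/2}b(D)u_0&=e_1Q_{K/2}\Lambda^{-\sigma}u_0+O(K^{-\gamma-2\sigma}).
\end{aligned}
$$

It remains to bound the $\ell^2$ norm over $|k|_\infty>K$ of

$$
\sum_l\hat a(k-l)\hat u_0(l)\Big(|k|^{-\sigma}-\mathbf 1_{\{|l|_\infty>K/2\}}|l|^{-\sigma}\Big).
$$

If $|l|_\infty\le K/2$, then $|k-l|_\infty>K/2$. By Young's inequality, these terms contribute at most

$$
CK^{-\sigma}\|Q_{K/2}a\|_0\|\hat u_0\|_{\ell^1}\le CK^{-\rho}.
$$

For the other terms, the bracket has modulus at most

$$
CK^{-\sigma}\min(1,|k-l|/K)\le CK^{-\sigma-\delta}(1+|k-l|)^\delta.
$$

Since $\gamma>d/2$, we have $\sum_j(1+|j|)^\delta|\hat a(j)|\le C\|a\|_\mu$. These terms therefore contribute at most $CK^{-\sigma-\delta}\|Q_{K/2}u_0\|_0\le CK^{-\rho}$. ∎

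### A.4 The retained band

Consider the Galerkin equation for $u_K(t)\in V_K$,

$$
P_K(au_K)-P_K(au_0)+I^\alpha g_K=0,\qquad
g_K=\Lambda^\sigma u_K-P_K(a\mathcal N(u_K)). \tag{13}
$$

It is equivalent to $u_K=S_Ku_0+G_K*\mathcal N(u_K)$.

Adding a high-mode correction to a superconvergent Galerkin solution is the idea of postprocessed Galerkin methods [8]. The proof below also uses the resolvent method for nonsmooth data [15] and Angenent's time-scaling argument [1].

**Proposition A.4.** *For all $K$ above a constant, (13) has a solution on $[0,T]$ with*

$$
\|P_Ku(T)-u_K(T)\|_0\le CK^{-\rho},\qquad
\|\partial_t^ju_K(t)\|_\gamma\le C^{j+1}j!\,t^{-j}\quad(j\ge0). \tag{14}
$$

*The derivative bounds also hold for $g_K$ in $L^2$.*

*Proof.* **Step 1: the defect.** Since $\Pi_KA=A_KP_K$,

$$
Z(\zeta):=(\zeta+A_K)^{-1}\Pi_K-P_K(\zeta+A)^{-1}
=\zeta(\zeta+A_K)^{-1}\Pi_KQ_K(\zeta+A)^{-1}.
$$

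Use (11) to gain $\eta_1$ derivatives from the right resolvent and $\eta_2$ from the left one. With $\eta=\eta_1+\eta_2$, this gives

$$
\|Z(\zeta)\|_{r\to r'}\le CK^{r'-r-\eta}|\zeta|^{\eta/\sigma-1}
$$

for each choice of indices in the table below.

The differences $S_K-P_KS$ and $G_K-P_KG$ are the inverse Laplace transforms of $z^{\alpha-1}Z(z^\alpha)$ and $Z(z^\alpha)$. Integrate along the rays $\arg z=\pm3\pi/4$, joined by the arc $|z|=1/t$. The two norms are at most

$$
CK^{r'-r-\eta}t^{-\alpha\eta/\sigma}\qquad\text{and}\qquad
CK^{r'-r-\eta}t^{\alpha-1-\alpha\eta/\sigma}.
$$

Fix $\gamma'\in(d/2,\gamma)$, with $\gamma'>1$ if $\beta>0$. We need the following cases.

| Operator | $r$ | $r'$ | $(\eta_1,\eta_2)$ | Bound up to $C$ |
|---|---|---|---|---|
| $S_K-P_KS$ | $\gamma$ | $\gamma'$ | $(0,0)$ | $K^{\gamma'-\gamma}$ |
| $S_K-P_KS$ | $\gamma$ | $-\delta'$ | $(\sigma+\delta-\delta',0)$ | $K^{-\rho}t^{-\vartheta}$ |
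| $S_K-P_KS$ at $t=T$ | $\gamma$ | $0$ | $(\sigma,\delta)$ | $K^{-\rho}$ |
| $G_K-P_KG$ | $\gamma-1$ | $\gamma'$ | $(1,0)$ | $K^{\gamma'-\gamma}t^{\kappa-1}$ |
| $G_K-P_KG$ | $\rho-\delta'-1$ | $0$ | $(1+\delta',0)$ | $K^{-\rho}t^{\kappa-1}$ |

Put $\mathcal Tv=S_Ku_0+G_K*\mathcal N(v)$. The defect of $u$ is

$$
\xi=u-\mathcal Tu=Q_Ku+(P_KS-S_K)u_0+(P_KG-G_K)*\mathcal N(u).
$$

The table and (12) give

$$
\sup_t\|\xi(t)\|_{\gamma'}\le CK^{\gamma'-\gamma},\qquad
\|\xi(t)\|_{-\delta'}\le CK^{-\rho}t^{-\vartheta},\qquad
\|P_K\xi(T)\|_0\le CK^{-\rho}. \tag{15}
$$

**Step 2: existence.** Let $r\in\{\gamma',\gamma\}$ and $C_1>0$. On the set $\sup_t\|v\|_r\le C_1+1$, the map $\mathcal T$ is $\frac12$-Lipschitz for the norm $\sup_te^{-\lambda t}\|v\|_r$, provided that $\lambda$ is large. By (11), $\lambda$ can be chosen independently of $K$. Suppose that

$$
\sup_t\|v\|_r\le C_1,\qquad \sup_t\|v-\mathcal Tv\|_r\le\tfrac12e^{-\lambda T}. \tag{16}
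$$

Then the weighted ball of radius $e^{-\lambda T}$ about $v$ is invariant. The iterates starting at $v$ converge to a fixed point bounded by $C_1+1$.

By (15), this applies to $v=u$ and $r=\gamma'$ when $K$ is large. We obtain $u_K$, uniformly bounded in $H^{\gamma'}$ and hence in $L^\infty$. The Moser estimate and (F3) then bound $u_K$ in $H^\gamma$.

**Step 3: the error.** Put $e=u-u_K$. Then

$$
e=\xi+G_K*(\mathcal N(u)-\mathcal N(u_K)),
$$

and (F1) gives

$$
\|\mathcal N(u)-\mathcal N(u_K)\|_{-1-\delta'}\le C\|u+u_K\|_{\gamma'}\|e\|_{-\delta'}\le C\|e\|_{-\delta'}.
$$

Also $\|G_K(t)\|_{-1-\delta'\to0}\le Ct^{\kappa-1}$. Thus (15) and (F3) give $\|e(t)\|_{-\delta'}\le CK^{-\rho}t^{-\vartheta}$. Insert this into the equation for $e$, apply $P_K$, and take the $L^2$ norm at $T$. This proves the first bound in (14).

**Step 4: analyticity.** Let $\mathcal T^\omega$ be obtained from $\mathcal T$ by replacing $(A_K,\mathcal N)$ with $(\omega A_K,\omega\mathcal N)$. By Lemma A.1, Step 2 applies uniformly for $|\omega-1|\le1/2$, with complex-valued functions.

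The map $\omega\mapsto\mathcal T^\omega u_K$ is holomorphic and uniformly bounded in $C([0,T];H^\gamma)$. It equals $u_K$ at $\omega=1$. By the Schwarz lemma, (16) holds for $\mathcal T^\omega$, $v=u_K$ and $r=\gamma$ on a fixed smaller disc. The iterates are holomorphic in $\omega$, so their uniformly bounded limit $u_K^\omega$ is holomorphic too.

For real $\omega$, scaling and uniqueness give $u_K^\omega(t)=u_K(\omega^{1/\alpha}t)$ whenever both sides are defined. Hence $u_K$ extends holomorphically, with a uniform $H^\gamma$ bound, to a disc of radius $c't$ about each $t\in(0,T]$. The same holds for $g_K$ in $L^2$. Cauchy's estimates finish the proof. ∎

### A.5 Construction of the network

We use geometric time meshes, as in $hp$ time stepping [21], and a constant-coefficient preconditioner, as in the treatment of Darcy flow in [11].

Products are computed by Yarotsky's construction [25], in the form of [6, Proposition III.3]. It states that a ReLU network of width five, weights bounded by one and depth $O(\log(H/\epsilon))$ approximates $(y,z)\mapsto yz$ within $\epsilon$ on $[-H,H]^2$, for $H\ge1$ and $\epsilon<1/2$.

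**Proposition A.5.** *For large $K$, there is a network with $2K$ modes, width and depth $O(\log^2K)$, and weights at most $K^C$ with the following property. From $(u_0,\nu)\in\mathcal D$, at every resolution $N\ge3K$, it computes a field $U_T\in V_K$ with*

$$
\|U_T-u_K(T)\|_0\le C(K^{-\rho}+N^{-\gamma}\log K).
$$

*Proof.* **Step 1: the time space.** Let $p\ge\log K$ be an integer. Divide $[0,T]$ at the points $T2^{-j}$, $1\le j\le p$. Let $X_p$ be the space of piecewise polynomials of degree at most $p$, without continuity conditions. Its dimension is $(p+1)^2$.

For a constant $\lambda\ge1$ chosen below, let $\mathcal H=L^2((0,T),e^{-2\lambda t}dt)$. We also write $\|\cdot\|_{\mathcal H}$ for $L^2(\mathbb T^d)$-valued functions. Let $\pi$ be the orthogonal projection onto $X_p$.

On each interval take the $p+1$ Gauss nodes for the weight $e^{-2\lambda t}$. Denote all the nodes by $t_i$, their weights by $\varpi_i>0$, and interpolation at the nodes by $\mathcal L$. Exactness of Gauss quadrature gives

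$$
\|\mathcal Lg\|_{\mathcal H}^2=\sum_i\varpi_i\|g(t_i)\|_0^2. \tag{17}
$$

On an interval $I$, the interpolation error is therefore at most $2|I|^{1/2}$ times the best uniform polynomial error. For $u_K$ and $g_K$, that best error is $O(e^{-c'p})$ on every dyadic interval, by (14) and Bernstein's theorem. On the first interval, of length $T2^{-p}$, it is bounded. Hence

$$
\|(1-\mathcal L)u_K\|_{\mathcal H}+\|(1-\mathcal L)g_K\|_{\mathcal H}\le Ce^{-c'p}. \tag{18}
$$

For polynomials $P$ of degree at most $p$, the Legendre expansion gives

$$
\sup_I|P|\le(p+1)|I|^{-1/2}\|P\|_{L^2(I)}. \tag{19}
$$

Applied to the Lagrange basis, this shows that $\varpi_i\ge e^{-Cp}$.

**Step 2: a global contraction.** After extension by zero and conjugation by $e^{-\lambda t}$, the operator $I^\alpha$ has symbol $(\lambda+i\tau)^{-\alpha}$. This symbol has nonnegative real part and modulus at most $\lambda^{-\alpha}$. Thus $J=\pi I^\alpha|_{X_p}$ is accretive and $\|J\|\le\lambda^{-\alpha}$.

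Set $\bar a=1/\nu_{\min}$ and

$$
Y(k)=\mathbf 1_{\{|k|_\infty\le K\}}(\bar a+|k|^\sigma J)^{-1}.
$$

Accretivity gives $\|Y(k)\|\le1/\bar a$. On the retained band, $|k|^\sigma YJ=1-\bar aY$. Therefore $\|Y(k)J\|\le\min(\lambda^{-\alpha}/\bar a,\,2|k|^{-\sigma})$. If $\beta>0$, it follows that

$$
(1+|k|)\|Y(k)J\|\le C\lambda^{-\alpha(1-1/\sigma)}. \tag{20}
$$

Let $M'$ be a uniform bound for $|u_K|$, and put $f(y)=\min(y^2,M'^2)$. On $X_p\otimes V_K$, define

$$
\Phi_N(U)=Y(D)\mathcal I_N\big[(\bar a-a)U+au_0\big]
-\frac\beta2Y(D)J\,\mathcal I_N\big[a\,\partial_1P_{2K}\mathcal I_N\mathcal Lf(U)\big]. \tag{21}
$$

By (F2), the first term has Lipschitz constant at most $1-\nu_{\min}/\nu_{\max}$ in $\mathcal H$. By (17), the map $U\mapsto P_{2K}\mathcal I_N\mathcal Lf(U)$ has Lipschitz constant at most $2M'$.

For $g\in V_{2K}$ and $N\ge3K$, no alias of $(\mathcal I_Na)\partial_1g$ falls in $V_K$. Hence

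$$
P_K\mathcal I_N(a\,\partial_1g)=P_K((\mathcal I_Na)\partial_1g). \tag{22}
$$

By (F1) and (F2), this has $H^{-1}$ norm at most $C\|g\|_0$. In view of (20), a sufficiently large constant $\lambda$ makes $\Phi_N$ a contraction with factor $1-\nu_{\min}/(2\nu_{\max})$. The choice is independent of $p,K,N$.

**Step 3: consistency.** Put $U^*=\mathcal Lu_K$. Then $\mathcal Lf(U^*)=\mathcal L(u_K^2)$, which takes values in $V_{2K}$. Both interpolants are bounded in $L^2(0,T;H^\gamma)$, by the $H^\gamma$ version of (17).

Apply (F2) to the first term of (21). For the second, use (20), (22) and

$$
\|(\mathcal I_Na-a)\partial_1g\|_{-1}\le CN^{-\gamma}\|g\|_\gamma .
$$

This gives $\|\Phi_N(U^*)-\Phi_\infty(U^*)\|_{\mathcal H}\le CN^{-\gamma}$. Next, (13) gives

$$
U^*-\Phi_\infty(U^*)=Y(D)\pi\big[P_K(a(\mathcal L-1)u_K)+I^\alpha(\mathcal L-1)g_K\big],
$$

which is $O(e^{-c'p})$ by (18).

Perform $p$ iterations of $\Phi_N$ from zero, allowing an error of norm at most $e^{-p}$ in $X_p\otimes V_K$ at each step. The iterates stay in a fixed ball. The last iterate $U$ satisfies

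$$
\|U-u_K\|_{\mathcal H}\le C(e^{-c'p}+N^{-\gamma}).
$$

On $[T/2,T]$, apply (19) to the difference between $U$ and a best polynomial approximation of $u_K$. We obtain

$$
\|U(T)-u_K(T)\|_0\le Cp(e^{-c'p}+N^{-\gamma}).
$$

Taking $p=\lceil C\log K\rceil$ with $C$ large, and $U_T=U(T)$, gives the required accuracy.

**Step 4: realization.** The identity and ReLU are linear combinations of $\phi(y)$ and $\phi(-y)$. Channels can therefore be carried through layers, and ReLU networks can be used pointwise.

Store the values $U(t_i,\cdot)$ as $(p+1)^2$ channels. In this basis, $\mathcal Lf$ acts on each channel separately. The operators $Y(D)$, $Y(D)J$ and $\partial_1P_{2K}$ are spectral layers. Their entries are at most $e^{Cp}$, because $\varpi_i\ge e^{-Cp}$.

One application of (21) thus uses two spectral layers and a bounded number of rounds of $O(p^2)$ parallel products and minima. On the fixed ball of iterates, all intermediate values and all sup-norm Lipschitz constants are at most $e^{Cp}$. Computing the products and $a$ within $e^{-C'p}$ gives an error of at most $e^{-p}$ per iteration. The last operation is spectral, so the result lies in $X_p\otimes V_K$.

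Each product needs depth $O(p)$. The field $a$ is computed once, by $O(p)$ steps of the contraction $y\mapsto y+(1-\nu y)/\nu_{\max}$. Evaluation at $T$ is a linear combination of the channels. The total width and depth are $O(p^2)$, the weights are at most $e^{Cp}$, and none of them depends on $N$. ∎

### A.6 The information carried by the spectral path

Put $b_0=1$ and write $\mathbf bf(x)=(b_i(D)f(x))_{i=0}^q$.

**Lemma A.6 (Finite message).** *Fix $\nu$ satisfying (H1), a network (2) with $N=\infty$, and $\epsilon\in(0,1)$. Put $m=wL(2K+1)^d$. There is a finite family $\mathcal F$ of Borel functions on $\mathbb T^d\times\mathbb R^{q+1}$ with*

$$
\log|\mathcal F|\le C\mathfrak m+m\log(1/\epsilon)
$$

*such that, for every $u_0$ satisfying (H3), some $F\in\mathcal F$ obeys*

$$
\sup_x|\Psi_\theta^\infty(u_0,\nu)(x)-F(x,\mathbf bu_0(x))|\le\epsilon .
$$

*Proof.* Let $z\in\mathbb R^m$ list the real Fourier coefficients of all the fields $\Theta_l(D)P_Kv_{l-1}$. Once $z$ is given, every remaining operation is pointwise. The output therefore has the form $F_z(x,\mathbf bu_0(x))$.

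The input channels are uniformly bounded, since $\gamma>d/2$. Each layer is $(BwK)^C$-Lipschitz in the sup norm. By induction over the layers, $|z|_\infty$ and the Lipschitz constant of $z\mapsto F_z$ are at most $(BwK)^{CL}$. Round $z$ to a grid of spacing $\epsilon(BwK)^{-CL}$. ∎

The next lemma uses two published results.

**Row reweighting** [4, Lemma 1]. For a real matrix with $r$ columns and any $\tau>0$, one can multiply at most $r/\tau$ rows by factors in $[0,1]$ so that the orthogonal projection onto the new column space has all diagonal entries at most $\tau$.

**Gaussian Brascamp–Lieb inequality** [3, Theorem 1(i)]. Let $g$ be a standard Gaussian vector, and let $P_j$ be finitely many orthogonal projections with $\sum_jP_j\le p_0I$. For nonnegative Borel functions $f_j$,

$$
\mathbb E\prod_jf_j(P_jg)^{1/p_0}\le\prod_j\big(\mathbb Ef_j(P_jg)\big)^{1/p_0}.
$$

Let $\mathcal Q_n=\{n,\dots,2n-1\}^d$.

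**Lemma A.7 (A missing local feature).** *Let $b_0,\dots,b_q$ be real even symbols, and let $\psi(-k)=\overline{\psi(k)}$. There are weights $\omega_k\in[0,1]$ on $\mathcal Q_n$, at least half of them equal to one, with the following property. Let $g$ be standard Gaussian in $\mathbb C^{\mathcal Q_n}\cong\mathbb R^{2n^d}$, and put*

$$
h(x)=n^{-d/2}\operatorname{Re}\sum_{k\in\mathcal Q_n}\omega_k\bar g_ke^{ik\cdot x},\qquad
\Delta^2=\min_{t\in\mathbb R^{q+1}}n^{-d}\sum_{k\in\mathcal Q_n}\omega_k^2\Big|\psi(k)-\sum_it_ib_i(k)\Big|^2.
$$

*Let $\mathcal F$ be any finite family of Borel functions. With probability at least $1-|\mathcal F|e^{-n^d/(12(q+3))}$, every $F\in\mathcal F$ satisfies*

$$
|\psi(D)h(x)-F(x,\mathbf bh(x))|\ge\Delta/2 \tag{23}
$$

*on a set of $x$ of measure at least $1/6$.*

*Proof.* Put $p_0=2(q+3)$. Apply row reweighting with $\tau=p_0n^{-d}$ to the matrix with rows

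$$
(b_0(k),\dots,b_q(k),\operatorname{Re}\psi(k),\operatorname{Im}\psi(k)),\qquad k\in\mathcal Q_n .
$$

This defines the weights, and at most half of them differ from one.

Let $P$ be the projection onto the complex span of the reweighted columns. Put $U_x=\operatorname{diag}(e^{ik\cdot x})$ and $P_x=U_xPU_x^*$. Both $\mathbf bh(x)$ and $\psi(D)h(x)$ are real linear functions of $P_xg$.

For $y\in\mathbb T^d$, let $\Gamma_y=y+\frac{2\pi}n\{0,\dots,n-1\}^d$. Discrete orthogonality gives

$$
\sum_{x\in\Gamma_y}P_x=n^d\operatorname{diag}(P)\le p_0I.
$$

Fix $F$, and let $H(x)$ be the indicator of (23). Conditionally on $\mathbf bh(x)$, the variable $\psi(D)h(x)$ is Gaussian with variance $\Delta^2$. Hence $H(x)=1$ with probability at least $1/2$, and

$$
\mathbb Ee^{-H(x)}\le\tfrac12(1+e^{-1})\le e^{-1/3}.
$$

Jensen's inequality in $y$, followed by the Brascamp–Lieb inequality, gives

$$
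\mathbb E\exp\Big(-\frac{n^d}{p_0}\int H\Big)
\le\int\mathbb E\exp\Big(-\frac1{p_0}\sum_{x\in\Gamma_y}H(x)\Big)dy
\le e^{-n^d/(3p_0)}.
$$

By Markov's inequality, the event $\int H\le1/6$ has probability at most $e^{-n^d/(6p_0)}$. A union bound over $\mathcal F$ finishes the proof. ∎

### A.7 Proof of the end-to-end theorem

#### Proof of (6)

Bounded values of $K$ are covered by enlarging $C$. For large $K$, it suffices to use $2K$ modes and $N\ge3K$, and then replace $K$ by $\lfloor K/2\rfloor$.

Extend the network of Proposition A.5 so that its output before clipping is, within $K^{-\rho}$,

$$
U_T+Q_K\mathcal I_N\big[c\,a\,Q_{K/2}u_{\rm base}\big]. \tag{24}
$$

This needs one more product and two spectral layers, since $Q_K=1-P_K$. The summand $u_{\rm base}$ in (2) is cancelled through the pointwise path.

By (F1) and (F2), the second term of (24) differs from $Q_K[caQ_{K/2}b(D)u_0]$ by at most $C(N^{-\gamma}+\varepsilon_{\rm tab}K^{-\gamma})$ in $L^2$. Propositions A.3–A.5 now show that (24) is within $C\mathcal E$ of $u(T)$.

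Clipping does not increase the error at any grid point, because $|u(T)|\le M$. Also $\|u(T)-\mathcal I_Nu(T)\|_0\le CN^{-\gamma}$. This proves (6), after padding the network to the sizes (5).

For the FNO, output $U_T$ alone and use $\|Q_Ku(T)\|_0\le CK^{-\gamma-\sigma}$.

#### Proof of (7)

We use the usual covering argument for bounded regression [9]. The loss

$$
\ell_\theta=\|\mathcal I_Nu(T)-\Psi^N_\theta\|_0^2/(4M^2)
$$

lies in $[0,1]$. Induction over the layers shows that it is $(BwK)^{CL}$-Lipschitz in $\theta$ for the maximum norm, uniformly in $N$ and in the input. There are at most $Cw^2LK^d$ real parameters. The losses therefore have a uniform $1/n_{\rm tr}$-net $\mathcal C$ with

$$
\log|\mathcal C|\le CK^d\log^9(Kn_{\rm tr}).
$$

Let $\mathcal R$ and $\hat{\mathcal R}$ be the population and sample means of the loss. On $[0,1]$ we have $e^{-y}\le1-y/2$. Hence, for each fixed $\theta$,

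$$
\mathbb E\exp\big(n_{\rm tr}(\tfrac12\mathcal R(\theta)-\hat{\mathcal R}(\theta))\big)\le1.
$$

Summing over $\mathcal C$ and applying Jensen's inequality gives

$$
\mathbb E\sup_\theta\big(\tfrac12\mathcal R(\theta)-\hat{\mathcal R}(\theta)\big)\le\frac{\log|\mathcal C|+2}{n_{\rm tr}}.
$$

By (6), $\hat{\mathcal R}(\hat\theta)\le C\mathcal E^2$. The Cauchy–Schwarz inequality and (F2) now give (7), for both architectures.

#### Proof of (b)

**Test data.** Let $h$ be a field of the form in Lemma A.7, with $n$ large. Its variance is at most one at each point. For a suitable constant $C_d$, the event

$$
\Omega_n=\{\|h\|_{L^{2d}}\le C_d\}
$$

therefore has probability at least $3/4$. On this event, Bernstein's inequalities give

$$
\|h\|_0\le C,\qquad\|h\|_\gamma\le Cn^\gamma,\qquad\|h\|_{L^\infty}\le Cn^{1/2}.
$$

Put $f=\epsilon_nh$, where $\epsilon_n=\epsilon_0n^{-\gamma}$. Choose the constant $\epsilon_0>0$ so that $\|f\|_\gamma\le R/2$ on $\Omega_n$. Let $\nu_0=(\nu_{\min}+\nu_{\max})/2$. All expansions below hold in $L^2$ on $\Omega_n$.

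**A constant background.** Take $\nu=\nu_0$ and $u_0=\bar u+f$, with $\bar u=R/2$. Then $v=u-\bar u$ satisfies

$$
v=f+I^\alpha(-\ell(D)v+\mathcal N(v)),\qquad \ell(k)=\nu_0|k|^\sigma+i\beta\bar uk_1.
$$

Set $\psi(k)=E_\alpha(-T^\alpha\ell(k))$. If $\beta=0$, then $v(T)=\psi(D)f$.

Let $\beta>0$. All but finitely many of the numbers $\ell(k)$ lie in the sector of (F4). The Duhamel kernel of $\ell(D)$, composed with $\partial_1$, therefore has $L^2$ operator norm at most $Ct^{\kappa-1}$. The maximum principle gives $\|v\|_{L^\infty}\le Cn^{1/2-\gamma}$. Thus

$$
\|v(t)\|_0\le C\epsilon_nn^{-\sigma}t^{-\alpha}+Cn^{1/2-\gamma}\,t^{\kappa-1}*\|v\|_0.
$$

Since $\alpha<1$, (F3) gives $\|v(t)\|_0\le C\epsilon_nn^{-\sigma}t^{-\alpha}$. Insert this into the Duhamel term and use $\gamma\ge\sigma$. We obtain

$$
u(T)=\bar u+\epsilon_n\psi(D)h+O(\epsilon_nn^{1/2-2\sigma}). \tag{25}
$$

We now distinguish three cases. In each, the weights defining $h$ are those of Lemma A.7 for the stated symbols.

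*Case 1: the FNO.* Use the constant background. The only channel symbol is $b_0=1$. By (F4), uniformly on $\mathcal Q_n$,

$$
n^\sigma\operatorname{Re}\psi(k)=\frac{e_1}{\nu_0}|k/n|^{-\sigma}+o(1).
$$

Along each line in the $k_1$ direction, $|k/n|^{-\sigma}$ decreases by at least $c'/n$ per step. Hence, for any real $t$, at most a quarter of the points of $\mathcal Q_n$ have $n^\sigma\operatorname{Re}\psi(k)$ within a small fixed distance of $t$. At least half of the weights equal one, so

$$
\Delta\ge c'n^{-\sigma}.
$$

*Case 2: FrFNO with $\beta>0$.* Use the constant background again. By (F4),

$$
\operatorname{Im}\psi(k)=-\frac{e_1\beta\bar uk_1}{|\ell(k)|^2}+O(n^{-2\sigma})\qquad(k\in\mathcal Q_n).
$$

All channel symbols are real, so they cannot cancel this imaginary part. Therefore

$$
\Delta\ge c'n^{1-2\sigma}=c'n^{-\sigma-\delta_*}.
$$

*Case 3: FrFNO with $\beta=0$ and $\sigma\ge1$.* Take $u_0=f$ and $a=1/\nu_0+a_1\sin x_1$, with a constant $a_1>0$ small enough for (H1). Define

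$$
y_0=f,\qquad y_j=\Lambda^{-\sigma}(ay_{j-1})\quad(1\le j\le3).
$$

Their spectra lie within distance three of $\pm\mathcal Q_n$. Hence $Ay_j=y_{j-1}$ and $\|y_j\|_0\le C\epsilon_nn^{-j\sigma}$.

The function $z^3E_\alpha(-T^\alpha z)-e_1z^2-e_2z$ is bounded on $[0,\infty)$. Evaluating it at $A$ and applying it to $y_3$ gives

$$
u(T)=e_1y_1+e_2y_2+O(\epsilon_nn^{-3\sigma}).
$$

Multiplication by $a$ shifts $k_1$ by at most one. Taylor expansion of $|k|^{-\sigma}$ therefore yields

$$
u(T)=e_1a\Lambda^{-\sigma}f+e_2a^2\Lambda^{-2\sigma}f
+\epsilon_ne_1(\partial_1a)\psi(D)h+O(\epsilon_nn^{-\sigma-2}), \tag{26}
$$

where now $\psi(k)=i\sigma k_1|k|^{-\sigma-2}$.

When applying Lemma A.7, append $|k|^{-\sigma}$ and $|k|^{-2\sigma}$ to the channel symbols, with value zero at $k=0$. The first two terms of (26) are then functions of $(x,\mathbf bh(x))$. Since $\psi$ is purely imaginary,

$$
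\Delta\ge c'n^{-\sigma-1}=c'n^{-\sigma-\delta_*}.
$$

**Completion.** In all three cases we have $\Delta\ge c'n^{-3}$ and

$$
u(T)(x)=F_0(x,\mathbf bh(x))+\epsilon_n\,\varkappa(x)\,\psi(D)h(x)+o(\epsilon_n\Delta). \tag{27}
$$

Here $F_0$ is deterministic, and $\varkappa$ is either $1$ or $e_1a_1\cos x_1$. In particular, $|\varkappa|\ge c'$ outside a set of measure $1/12$.

Given a network, let $n$ be the least power of two with $n^d\ge C_1\mathfrak m$, where $C_1$ is a large constant. Apply Lemma A.6 with $\epsilon=n^{-\gamma-4}=o(\epsilon_n\Delta)$. Since $m\log\mathfrak m\le C\mathfrak m$,

$$
\log|\mathcal F|\le C\mathfrak m(1+\log C_1).
$$

The channels of $u_0$ are deterministic affine functions of those of $h$. We may therefore apply Lemma A.7 to the family

$$
\{(F-F_0)/(\epsilon_n\varkappa):F\in\mathcal F\},
$$

with the value zero on the null set where $\varkappa=0$. For large $C_1$, its conclusion holds with probability at least $3/4$. It holds together with $\Omega_n$ with probability at least $1/2$. On that joint event, (27) gives

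$$
\|u(T)-\Psi^\infty_\theta\|_0\ge c'\epsilon_n\Delta. \tag{28}
$$

Let $\mathbb P_n$ be the law of the test pair conditioned on $\Omega_n$. It is a law on $\mathcal D$, and it does not depend on the size or the weights of the network. Mix the laws $\mathbb P_{2^j}$, for all large $j$, with probabilities proportional to $j^{-2}$. Average the resulting laws over the applicable cases, and call the result $\mathbb P$.

The scale used in (28) satisfies $n\asymp\mathfrak m^{1/d}$ and has probability at least $c'(\log\mathfrak m)^{-2}$. Case 1 gives (8), and Cases 2 and 3 give (9).

#### Proof of (c)

Under the stated conditions, the right side of (7) is at most $CK^{-\rho}$. The sizes (5) give $\mathfrak m\le CK^d\log^7K$. Dividing by (8) proves (10). ∎
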